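# Surface-order barriers for the approximation of the IDS of finitely dependent potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integrated density of states (IDS) of a discrete random Schrödinger operator is usually estimated by counting eigenvalues on a cube of side $n$. We show that in dimension $d\ge3$, potentials with a sufficiently large fixed dependence range $r$ can behave much worse for this purpose than independent ones. First, we construct two stationary $r$-dependent potentials that have the same law on the cube, while their IDS differ by at least $c/n$. Thus no estimator, given any number of samples, has accuracy $o(1/n)$ for all bounded stationary $r$-dependent potentials. Second, among bounded $r$-dependent potentials that need not be stationary, the worst-case sup-norm fluctuation of the normalized eigenvalue counting function has exact order $(\log n)^{1/d}/n$. The examples and their amplitudes depend on $n$, but their range does not.

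## 1 Introduction

The IDS counts the energy levels per unit volume of a random Hamiltonian. For $H_\omega=-\Delta+V_\omega$ on $\ell^2(\mathbb Z^d)$, with a stationary potential of law $\mathbb P$, it is
$$N_{\mathbb P}(E)=\mathbb E\langle\delta_0,\mathbf 1_{(-\infty,E]}(H_\omega)\delta_0\rangle .$$
The Pastur–Shubin formula [PF] identifies it with the limit of the normalized eigenvalue counting functions on the cubes $\Lambda_n=[0,n)^d\cap\mathbb Z^d$. Convergence uniformly in the energy was established in [LMV, SSV], among other works.

Kämper, Schumacher, Schwarzenberger and Veselić [KSSV] turned this convergence into confidence regions. They assume translation invariance and independence at distances greater than $r$. For $d\ge3$ their regions have radius of order $n^{-1/2}$, whatever the law and the amplitude of the potential. The range $r$ enters only through constants, so independent and finitely dependent potentials appear on the same footing. The authors single out the geometric error as the obstacle to improvements and suggest that averaging over quasi-periodic boundary conditions might reduce it. This raises two questions.

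- *Is part of the geometric error unavoidable, for every method and any number of samples from the cube?*
- *Does the eigenvalue counting function of a finitely dependent potential concentrate like that of an independent one?*

Here is our answer to the first. Fix $\alpha\in(0,1/2)$. An *estimator* $\widehat N$ is any measurable function of $s$ independent copies of $(\omega_x)_{x\in\Lambda_n}$. Let $\beta_r(n,s)$ be the infimum of all $\beta$ for which some estimator satisfies $\|\widehat N-N_{\mathbb P}\|_\infty\le\beta$ with probability at least $1-\alpha$, for every bounded stationary $r$-dependent law $\mathbb P$.

**Theorem 1.** *Let $d\ge3$. There are $r_0$ and $c>0$, depending only on $d$, such that for $r\ge r_0$, $n\ge2$ and $s\ge1$,*
$$\frac cn\le\beta_r(n,s)\le\frac{C_r}{n}\max\Big\{1,\Big(\frac{\log(4n/\alpha)}{s}\Big)^{1/d}\Big\},$$
*where $C_r$ depends only on $d$ and $r$. For independent potentials, in contrast,*
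$$\beta_0(n,s)\le\sqrt{\frac{\log(2/\alpha)}{2sn^d}}.$$

So for $r\ge r_0$, logarithmically many samples are as good as infinitely many, up to a constant factor. Theorem 3 below gives a negative answer to the second question for potentials that need not be stationary, and determines the true size of the fluctuations.

Our contribution lies in these lower bounds, of which we know no earlier version. Eigenvalue counts of independent potentials obey McDiarmid's inequality [McD]. Conditions for Gaussian concentration of dependent fields can be found in [CCKR, CGT]. The dependence of the IDS on the single-site law has been studied for weak metrics in [HM, Shs].

**Organisation.** Section 2 fixes the setting and Section 3 states and discusses the results. The geometric and probabilistic parts of the argument occupy Sections 4 and 5, and are combined in Section 6. Section 7 comments on other settings.

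## 2 Notation, assumptions and basic properties

Throughout, $d\ge3$. Distances are taken in the maximum norm, and $\mathbf e_1,\dots,\mathbf e_d$ are the unit vectors. Positive constants $c,C$ depend only on $d$, while $c_r,C_r$ may also depend on $r$. We consider two conditions on the law of a bounded real random field $\omega$.

- **(M1)** The law is invariant under all translations of $\mathbb Z^d$.
- **(M2)** The restrictions of $\omega$ to any two sets at distance greater than $r$ are independent.

These are the conditions of [KSSV], where the use of the $\ell^1$-distance changes $r$ by at most a factor $d$. Let $\mathcal D_r$ be the class of laws with (M2), and $\mathcal S_r$ the class with both properties. Thus $\mathcal S_0$ consists of the i.i.d. laws.

We have $H_\omega=2d-\mathsf A+V_\omega$, where $\mathsf A$ is the adjacency operator. For finite $\Lambda$, let $N(\Lambda,\omega)(E)$ be the number of eigenvalues at most $E$ of the compression of $H_\omega$ to $\ell^2(\Lambda)$. Put $\bar N_n=n^{-d}N(\Lambda_n,\omega)$. We need four standard properties.

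- **(A1)** $N(\Lambda,\omega)(E)$ is non-increasing in each $\omega_x$, and changes by at most $1$ when one value is changed.
- **(A2)** If $\Lambda$ is partitioned into sets $\Lambda(i)$, then $\|N(\Lambda,\omega)-\sum_iN(\Lambda(i),\omega)\|_\infty$ is at most the number of edges between different parts.
- **(A3)** If $\mathbb P\in\mathcal S_r$, then $\|\mathbb E\bar N_n-N_{\mathbb P}\|_\infty\le d/n$.
- **(A4)** If $W\subset\Lambda$ and $\omega=K>E$ on $\Lambda\setminus W$, then
$$N(W,\omega)(E)\le N(\Lambda,\omega)(E)\le N(W,\omega)\Big(E+\frac{4d^2}{K-E}\Big).$$

*Proof.* (A1) and (A2) follow from the min-max principle. Tiling $\Lambda_{jn}$ and using (A2) gives $\|\mathbb E\bar N_{jn}-\mathbb E\bar N_n\|_\infty\le d/n$. Letting $j\to\infty$ proves (A3) at continuity points of $N_{\mathbb P}$, hence everywhere by right-continuity. For (A4), take the Schur complement of the block of $H_\omega-E$ on $\Lambda\setminus W$. That block is at least $K-E$, and the off-diagonal block has norm at most $2d$. ∎

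A *local rule* is a translation-equivariant map of finite range between fields. Local rules preserve stationarity and finite dependence. We also use *mass transport*: for a stationary family of weighted objects, each attached equivariantly to a site, the mean weight per site does not depend on the choice of attachment.

## 3 Main results: indistinguishable potentials and anomalous fluctuations

Both theorems hold with a range $r_0$ that depends only on $d\ge3$.

**Theorem 2.** *For $n\ge2$ and $K\ge Cn$ there are laws $\mathbb P^+,\mathbb P^-\in\mathcal S_{r_0}$ on $\{0,K\}^{\mathbb Z^d}$ which agree on the slab $\{0\le x_1<n\}$ and satisfy*
$$N_{\mathbb P^+}(2d-1)-N_{\mathbb P^-}(2d-1)\ge c/n .$$

**Theorem 3.** *Let $n$ be sufficiently large.*

*(a) For every $\kappa\in[1/n,c]$ there are $\mathbb P\in\mathcal D_{r_0}$ and $E\in\mathbb R$ with*
$$\mathbb P\big(|\bar N_n(E)-\mathbb E\bar N_n(E)|\ge\kappa\big)\ge\exp(-C(\kappa n)^d).$$

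*(b) There is $\mathbb P\in\mathcal D_{r_0}$ such that every deterministic $F\colon\mathbb R\to\mathbb R$ satisfies*
$$\mathbb P\Big(\|\bar N_n-F\|_\infty\ge c\,\frac{(\log n)^{1/d}}{n}\Big)\ge1-n^{-c}.$$

Theorem 2 is sharp by (A3). A multiscale version of the tiling argument of [SSV, KSSV] shows that Theorem 3 is sharp too.

**Proposition 4.** *Let $\mathbb P\in\mathcal D_r$, and let $\widehat N$ be the average of $s$ independent copies of $\bar N_n$. For $\kappa\ge C_r/n$,*
$$\mathbb P\big(\|\widehat N-\mathbb E\widehat N\|_\infty>\kappa\big)\le4n\exp(-c_rs(\kappa n)^d).$$
*At a single energy, the factor $4n$ can be replaced by $2$.*

**Remark.** For $r\ge r_0$ and large $n$ we obtain
$$\sup_{\mathbb P\in\mathcal D_r}\mathbb E\|\bar N_n-\mathbb E\bar N_n\|_\infty\asymp\frac{(\log n)^{1/d}}n .$$
The optimal tail exponent is $(\kappa n)^d$, whereas McDiarmid's inequality gives $\kappa^2n^d$ for independent potentials. Taking $\kappa=1/n$ in (a) shows that an eigenvalue count can have variance of order $n^{2d-2}$ instead of $O(n^d)$.

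### 3.1 Scope and limitations

Theorem 2 applies to every procedure that sees only the potential in the cube. In particular, no choice or averaging of boundary conditions achieves accuracy $o(1/n)$ on $\mathcal S_{r_0}$.

These are worst-case results, as are the confidence regions of [KSSV]. We do not treat amplitudes bounded independently of $n$, or ranges $1\le r<r_0$. The potentials in Theorem 3 are not stationary. Whether the logarithm in Theorem 1 is needed for stationary potentials and one sample remains open.

### 3.2 Strategy of the proofs

High barriers confine the particle to a subgraph of $\mathbb Z^d$.

For Theorem 2 this subgraph consists of paths. The eigenvalue count of a path at energy $2d-1$ depends on its length modulo $3$. We prescribe this residue for paths that are too long to fit in the slab, and hide it in random detours. Hidden parity constraints are a familiar device, see for instance [BP]. The difficulty is to produce a density $c/n$ of such paths with a range independent of $n$. We obtain them from a finitely dependent integer flow with nonzero mean, modelled on the vortices of the frustrated XY model [TJ] at infinite temperature.

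For Theorem 3 the subgraph carries an eigenspace of dimension of order $n^{d-1}$. A small potential moves this whole eigenspace up or down, according to one random sign. The sign is encoded so that two separated sets can never both read it. The encoding combines polynomial secret sharing and its behaviour under products [Shr, BGW] with recursive majorities [Ku].

## 4 Geometric constructions

### 4.1 Drawing graphs in the lattice

We use the general position method for orthogonal drawings, cf. [KB, Wo]. A *staircase* is a lattice path made of $d$ straight *legs*, one along each coordinate axis.

**Lemma 5.** *Let $\mathcal G$ be a simple graph with vertices in $\mathbb Z^d$, in which adjacent vertices are at distance at most $\ell$. Draw each edge as a staircase, and assume the following.*

1. *Distinct vertices at distance at most $2\ell+20$ differ by at least $20$ in every coordinate.*
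2. *If two edges at a vertex begin, as seen from that vertex, with the axes $(i,j)$ and $(i',j')$, then $i\ne i'$ and $(i,j)\ne(j',i')$.*

*Then two legs are at distance at least $20$, unless they are perpendicular and share an endpoint. In particular, the drawing is an induced subgraph of $\mathbb Z^d$ and a subdivision of $\mathcal G$.*

*Proof.* Take two legs along axes $i,j$ at distance less than $20$. Every coordinate outside $\{i,j\}$ is constant on both legs, and by (1) both inherit it from the same vertex. Such a coordinate exists because $d\ge3$.

If the legs belong to one edge, no axis can be traversed between them, so they are consecutive. Otherwise their edges share exactly one vertex. Starting from it, only the axis $j$ can precede the leg along $i$, and only $i$ can precede the leg along $j$. By (2), both are first legs and $i\ne j$. ∎

Orient the edges, and let $w$ be the site ten steps from the start of an edge. Let $\mathbf e$ be the direction of its leg, and choose a perpendicular unit vector $\mathbf e'$ by a fixed rule. We call $w$ a *switch*. In state $0$ nothing is changed. In state $h\in\{1,2\}$ the site $w$ is replaced by
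$$\{w+h\mathbf e'\}\cup\{w\pm\mathbf e+j\mathbf e':1\le j\le h\}.$$
This lengthens the edge by $2h$ and keeps the drawing induced. A switch is *cut* by deleting $w$.

Condition (1) can be arranged greedily. Suppose that the vertices have provisional positions, and that each must be kept apart from at most $Q$ others. If $R\ge80Q$, we can shift them one after another by vectors in $\{0,\dots,R\}^d$, since an earlier vertex excludes at most $39$ values of each coordinate. We may even prescribe the parity of every coordinate.

### 4.2 Stationary wires with a drift

**Lemma 6.** *There are $\ell,\varepsilon>0$ and a stationary, finitely dependent pair $(Y,\tau)$, with $Y\subset\mathbb Z^d$ and $\tau$ a permutation of $Y$, with the following properties. The edges $y\to\tau(y)$, drawn in the axis order $1,\dots,d$, satisfy the hypotheses of Lemma 5. If $Y_\infty$ is the union of the infinite orbits, then*
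$$\mathbb P\big(0\in Y_\infty,\ \tau^j(0)_1\ge\varepsilon j/2\big)\ge\frac{\varepsilon}{2\ell}\qquad(j\ge1).\tag{1}$$

*Proof.* The integer $R$ will be fixed in Step 3.

*Step 1: a net.* Holroyd and Liggett [HL, Section 8] proved that for every $m$ there is a stationary, finitely dependent colouring of $\mathbb Z^d$ with finitely many colours in which distinct sites within distance $m$ have different colours. Let $\chi$ be such a colouring for $m=20R$.

As in [HSW], go through the colours in order and select a site if no site within distance $R$ has yet been selected. The resulting set $X$ has mutual distances greater than $R$, and every site is within $R$ of it. Let $\pi(z)$ be the point of $X$ nearest to $z$, with ties broken lexicographically.

*Step 2: an integer flow.* For $0\le k\le3$, a *$k$-cell* is a map $\psi\colon\{0,1\}^k\to X$ whose image has diameter at most $3R$. We attach it to the site $\psi(0)$. A point lies in at most $M$ cells, where $M$ depends on $d$ but not on $R$. A *chain* is a formal, possibly infinite, real combination of cells. The usual boundary operator
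$$\partial\psi=\sum_{i=1}^k(-1)^i\big(\psi|_{u_i=0}-\psi|_{u_i=1}\big)$$
satisfies $\partial^2=0$.

Define cells $q^k_z(u)=\pi(z+\sum_{i\le k}u_i\mathbf e_i)$ and chains $q^k[f]=\sum_zf(z)q^k_z$. If $f$ depends only on $z_k$, the faces with $i<k$ cancel in $\partial q^k[f]$. Hence
$$\partial q^2[z_2]=q^1[1],\qquad\partial q^3[z_3]=-q^2[1].\tag{2}$$

Given $\chi$, let $\theta$ be a $3$-chain with independent coefficients uniform on $[0,1)$, read off from an auxiliary i.i.d. field. Put
$$\varepsilon=R^{-d},\qquad\Gamma=\varepsilon q^2[z_2]+\partial\theta .$$
Write $\lfloor\Gamma\rfloor$ and $\{\Gamma\}$ for the coefficientwise integer and fractional parts.

Each coefficient of $\Gamma$ depends only on the input within a bounded distance, so $(\chi,\{\Gamma\})$ is finitely dependent. It is also stationary. Indeed, a translation amounts to adding a constant to $z_2$. By (2) this has the same effect as adding to $\theta$ a $3$-chain determined by $\chi$, which preserves the conditional law of $\theta$ modulo $1$.

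Consequently
$$J:=\partial\lfloor\Gamma\rfloor=\varepsilon q^1[1]-\partial\{\Gamma\}$$
is stationary and finitely dependent, jointly with $\chi$. The first expression shows that $J$ is integral and $\partial J=0$. The second bounds its coefficients by $3^d+4M$.

Give the $1$-cell $(x,y)$ the displacement $y-x$. The boundary of a $2$-cell has total displacement zero. By mass transport, the mean displacement of $J$ per site is therefore
$$\varepsilon\,\mathbb E[\pi(\mathbf e_1)-\pi(0)]=\varepsilon\mathbf e_1.\tag{3}$$

*Step 3: separating the flow lines.* Draw $(J(x,y)-J(y,x))_+$ arrows from $x$ to $y$. Their mean displacement per site is still (3). At each $x$ there are equally many incoming and outgoing arrows. Match them in lexicographic order, and call each matched pair a *node based at $x$*. The arrows define a permutation $\tau$ of the nodes without cycles of length one or two.

The number of nodes based within distance $20R$ of a site is at most some $Q$ independent of $R$. Fix $R=80Q$. Shift the nodes greedily from their bases, in the order of the colours, keeping apart all pairs with bases within distance $20R$. This is a local rule. Let $Y$ be the set of final positions.

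The first hypothesis of Lemma 5 holds with $\ell=4R$. The second holds because the two edges at a node begin with the axes $(1,2)$ and $(d,d-1)$.

*Step 4: the drift.* Since $\tau$ is a bijection, mass transport shows that the shifts do not affect (3), and that $\mathbb E[\mathbf 1_{0\in Y}\tau^j(0)]=j\varepsilon\mathbf e_1$. The contribution of the finite orbits is likewise linear in $j$. It is $o(j)$ by dominated convergence, so it vanishes. Thus $\mathbb E[\mathbf 1_{0\in Y_\infty}\tau^j(0)_1]=j\varepsilon$. Together with $|\tau^j(0)_1|\le j\ell$, this gives (1). ∎

### 4.3 An interpolation network

Fix an integer $b\ge2$ with $(b-1)^d\ge4b^{d-1}$, and put $p=b^{d-1}$. A *gate* has inputs $x_1,\dots,x_p$ and outputs
$$x'_i=f(p+i),\qquad1\le i\le4p-3,$$
where $f$ is the polynomial of degree less than $p$ with $f(j)=x_j$. The outputs are integer linear combinations of the inputs. Since $\deg f^2\le2p-2$, for every $j$ and every set $I$ of $2p-1$ outputs there is an identity
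$$x_j^2=\sum_{i\in I}c_i\,(x'_i)^2,\qquad c_i\in\mathbb Q.\tag{4}$$

Fix $t\ge1$. For each word $w$ of length $j\le t$ over $\{1,\dots,4p-3\}$, introduce variables $u_{w,y}$ with $y\in\{0,\dots,b^{t-j}-1\}^{d-1}$. For $j<t$, the gate $(w,y')$ has as inputs the $u_{w,y}$ with $\lfloor y/b\rfloor=y'$. Its $i$-th output is passed to $u_{wi,y'}$ through a chain of copies, whose length is chosen below. This chain, with both ends, is a *strand with word $wi$*.

The $k=p^t$ variables $a_y=u_{\emptyset,y}$ are free, and each forms a strand by itself. A word of length $t$ has exactly one strand.

Let $\mathcal X$ be the set of all variables on strands. Each is a linear function of $a=(a_y)$. A *move* is a vector in $\mathbb Q^{\mathcal X}$ of one of two kinds: $\delta_x-\delta_{x'}$ for consecutive copies, or $\delta_{x_j}-\sum_{i\in I}c_i\delta_{x'_i}$ for an identity (4). Every move $g$ satisfies $\sum_xg_xx^2=0$.

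**Lemma 7.** *Let $\mathcal E\subset\{1,\dots,b^t\}$. The strand lengths can be chosen, and $\mathcal X$ identified with a subset of a set $W\subset\mathbb Z^d$ of diameter at most $Cb^t$, so that every move has support of diameter at most $r_0$ and the following holds.*

*There are $T>0$, $\zeta\in\mathbb R^W$ and integers $m_\lambda$ such that, if $\xi\in\mathbb R^{\mathcal X}$ and $\sigma\in\{\pm1\}$ satisfy*
$$\sum_{x\in\mathcal X}\xi_xx^2=\sigma\sum_ya_y^2\quad\text{for all }a,\tag{5}$$
*then for $\lambda=1,\dots,b^t$ and all sufficiently small $\eta>0$,*
$$N\big(W,\eta(\zeta+T\xi)\big)(2d+\eta\lambda)=m_\lambda+k\,\mathbf 1\{\sigma=-1,\ \lambda\notin\mathcal E\}.$$

*Proof. Step 1: a linear system.* Attach to each $a_y$ a further chain of $b^t$ copies. For $\mu\in\mathcal E$, attach to the $\mu$-th copy a *resonator* with label $\mu$. It consists of two variables $v,v'$ and the equation $v'=a_y+v$.

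Using boundedly many auxiliary variables per gate, write the whole system so that each equation involves two or three variables with coefficients $\pm1$, and each variable occurs in at most three equations. The solution space $\mathcal U$ is parametrized by $a$ and the variables $v$. Let $\mathcal G$ be the bipartite incidence graph of variables and equations.

*Step 2: a layout of bounded density.* Choose homotheties $\phi_1,\dots,\phi_{4p-3}$ of ratio $1/b$ that map $[0,1]^d$ onto disjoint cubes in its interior. Write $\phi_w=\phi_{i_1}\circ\dots\circ\phi_{i_j}$ for $w=i_1\dots i_j$. Join $0$ to $\phi_i(0)$ by a piecewise affine path $\gamma_i\colon[0,1]\to[0,1]^d$ that avoids all second-generation cubes and has no segment perpendicular to $\mathbf e_d$.

Let $L$ be a large constant. Put $u_{w,y}$ at $Lb^t\phi_w(0)+(y,0)$, and the gate $(w,y')$ at $Lb^t\phi_w(0)+(by',0)$. Lay its $i$-th output strand along the curve
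$$\vartheta\mapsto Lb^t\phi_w(\gamma_i(\vartheta))+\big((b-(b-1)\vartheta)y',0\big),\qquad0\le\vartheta\le1,$$
with one copy per unit length. The chains from Step 1 run from $a_y$ in direction $-\mathbf e_d$ with unit steps. Each equation is placed next to its variables.

We claim that a unit ball contains boundedly many vertices of $\mathcal G$. First fix $w$, of length $j$, and $i$. By considering the last coordinate, we see that the ball can be met only during boundedly many parameter intervals of length $O(b^{j-t})$, the same for all $y'$. During such an interval each curve moves by $O(1)$. At equal parameters, curves with different $y'$ are at least $1$ apart. So the contribution of $(w,i)$ is bounded.

Next, the curves leaving $w$ stay within $b^{t-j}$ of the paths $Lb^t\phi_w(\gamma_i)$, which lie in a cube of side $Lb^{t-j}$. Sibling cubes are disjoint, and the $\gamma_i$ avoid the second generation. For large $L$, curves leaving two different words therefore meet the same unit ball only if one word is the parent of the other. This proves the claim.

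*Step 3: the subgraph.* Adjacent vertices of $\mathcal G$ are at bounded distance. Dilate the layout by a large constant, round, and shift greedily. This gives the first hypothesis of Lemma 5, with variables on even sites and equations on odd sites.

By König's theorem, the edges have a proper colouring with colours $1,2,3$. Draw an edge of colour $i$ from its variable to its equation in the cyclic axis order $i,i+1,\dots$ modulo $d$. The initial pairs of axes are $(i,i+1)$ at variables and $(i-1,i-2)$ at equations, so Lemma 5 applies.

Every drawn edge has odd length. Use its switch to make the length $1$ or $3$ modulo $4$, according as its coefficient is $+1$ or $-1$. Let $W$ be the resulting set. It has diameter at most $Cb^t$, and the supports of the moves have bounded diameter.

Let $\mathsf A_W$ be the adjacency matrix of $W$. Its kernel is the sum of a part supported on even sites and a part supported on odd sites. A function in the even part alternates in sign along each drawn edge, and the equation sites impose exactly our equations. So the even part is $\mathcal U$. Its squared norm is $\sum_x\nu_xx^2$, where $\nu_x\ge1$ counts the even sites carrying $\pm x$.

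*Step 4: the eigenvalues.* For a resonator with label $\mu$, set $\zeta_v=\mu\nu_v-1$ and $\zeta_{v'}=\mu\nu_{v'}+1$. Set $\zeta=0$ elsewhere. We must count the nonpositive eigenvalues of
$$-\mathsf A_W+\eta(\zeta+T\xi-\lambda).$$
For small $\eta$, their number is the negative index of $-\mathsf A_W$ plus that of the form $\zeta+T\xi-\lambda$ on $\ker\mathsf A_W$, provided this form is nondegenerate.

On the odd part the form is negative definite. On $\mathcal U$, by (5), it equals $T\sigma\sum_ya_y^2$ plus a form that does not depend on $T$, $\xi$ or $\sigma$. A resonator with label $\mu$ contributes
$$(\nu_v+\nu_{v'})(\mu-\lambda)v^2+\big(1+\nu_{v'}(\mu-\lambda)\big)(a_y^2+2a_yv),$$
and $v$ occurs nowhere else. Eliminate all $v$ with $\mu\ne\lambda$ by a Schur complement.

If $\lambda\notin\mathcal E$, there remains $T\sigma I_k$ plus a fixed matrix. For large $T$ this is definite, with sign $\sigma$. If $\lambda\in\mathcal E$, there remains a matrix $\left(\begin{smallmatrix}*&I_k\\I_k&0\end{smallmatrix}\right)$. It has $k$ positive and $k$ negative eigenvalues for either sign. ∎

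## 5 Probabilistic constructions and estimates

### 5.1 Hiding a congruence

Fix $n\ge2$ and draw the wires of Lemma 6. Each $y\in Y$ owns the switch on its outgoing edge, which affects only sites within distance $11$ of $y$. Mark all sites independently with probability $1/n$, and cut the switches of the marked points of $Y$. The *environment* $\Xi$ consists of $(Y,\tau)$ and the marks. It is stationary, and its dependence range does not depend on $n$.

Almost surely, the cut wires consist of finite paths and finite cycles. A path runs from the switch of a marked point $y$ to that of the next marked point $\tau^j(y)$. We say that it *starts at $y$*, and call it *long* if
$$\tau^j(y)_1-y_1\ge n+2\ell+22 .$$
The uncut switches of a long path belong to $S=\{\tau(y),\dots,\tau^{j-1}(y)\}$. These sets $S$ are disjoint. Each contains two points whose first coordinates differ by at least $n+22$.

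Given $\Xi$, let the states $h_x\in\{0,1,2\}$, $x\in\mathbb Z^d$, be independent and uniform, except that for every long path $\gamma$ we condition the states in its set $S$ on
$$|\gamma|+1\equiv0\pmod3\quad\text{in model }+,\qquad|\gamma|+1\equiv2\pmod3\quad\text{in model }-.\tag{6}$$
Here $|\gamma|$ is the number of sites once the switches are set. It equals $2\sum_{x\in S}h_x$ plus a number determined by $\Xi$, so (6) prescribes $\sum_{x\in S}h_x$ modulo $3$.

Let $\mathcal W$ be the union of the paths and cycles. Let $\mathbb P^\pm$ be the law of the potential that equals $0$ on $\mathcal W$ and $K$ elsewhere.

**Lemma 8.** *The laws $\mathbb P^\pm$ belong to $\mathcal S_{r_0}$ and agree on $\{0\le x_1<n\}$. A long path starts at $0$ with probability at least $c/n$.*

*Proof.* Stationarity is clear. Prescribing a sum modulo $3$ leaves every proper subfamily independent and uniform. Given $\Xi$, the states on a finite set $A$ are therefore uniform subject only to the constraints with $S\subset A$. These constraints are determined by $\Xi$ within distance $\ell$ of $A$.

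Consecutive points of $S$ are within distance $\ell$. So if $A$ and $B$ are further apart than $\ell$, no $S\subset A\cup B$ meets both. The conditional law of the states on $A\cup B$ is then a product, with factors determined by $\Xi$ near $A$ and near $B$ respectively. Hence $(\Xi,h)$, and with it the potential, has a dependence range independent of $n$.

No set $S$ lies in $\{-11\le x_1<n+11\}$. Given $\Xi$, the states that influence the slab are thus independent and uniform in both models.

Finally, put $j_0=\lceil2(n+2\ell+22)/\varepsilon\rceil\le Cn$. By (1), a long path starts at $0$ with probability at least
$$\sum_{j\ge j_0}\frac{\varepsilon}{2\ell}\,\frac1{n^2}\Big(1-\frac1n\Big)^{j-1}=\frac{\varepsilon}{2\ell n}\Big(1-\frac1n\Big)^{j_0-1}\ge\frac cn.\qquad∎$$

### 5.2 Hiding a sign

We return to the network of Lemma 7 and put $\xi^*=\sum_y\delta_{a_y}$. A vector can be *removed from* $A\subset\mathcal X$ if it agrees on $A$ with a rational combination of moves. The next lemma plays the role of the cleaning lemma for quantum codes [BT].

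**Lemma 9.** *If $A,B\subset\mathcal X$ are disjoint, then $\xi^*$ can be removed from at least one of them.*

*Proof.* Say that $A$ *blocks* a strand if $\delta_x$ cannot be removed from $A$ for one, and hence every, $x$ on the strand. A blocked strand is contained in $A$. If it is an input of a gate, then by (4) at most $2p-2$ output strands are unblocked. So $A$ blocks a strict majority of the $4p-3$ outputs.

Suppose that the lemma fails. Then each of $A$ and $B$ blocks a strand with the empty word. If each blocks a strand with a word $w$ of length less than $t$, the two majorities share an index $i$, so each blocks a strand with word $wi$. We arrive at a word of length $t$. Its only strand lies in $A\cap B$, a contradiction. ∎

**Lemma 10.** *For every $\rho>0$ there are a finitely valued $r_0$-dependent field $\xi$ on $\mathcal X$ and a uniform random sign $\sigma$ such that (5) holds with probability at least $1-\rho$.*

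*Proof.* We first obtain approximate independence from two-sided geometric noise, as in differential privacy [DMNS]. We then make it exact by inclusion–exclusion, as in Shearer's construction [She]. Implied constants in this proof may depend on the network.

*Step 1.* For each set from which $\xi^*$ can be removed, fix a combination of moves that does so. Let $D$ be a common denominator of all their coefficients. Take integers $\theta_g$, one per move, independent of each other and of $\sigma$, with $\mathbb P(\theta_g=j)$ proportional to $e^{-\delta|j|}$. The field
$$\tilde\xi=\sigma\xi^*+D^{-1}\sum_g\theta_g\,g$$
satisfies (5). Let $P_A$ be its probability mass function on $A\subset\mathcal X$.

Let $A,B$ be at distance greater than $r_0$. No move meets both sets, so $\tilde\xi_A$ and $\tilde\xi_B$ are independent given $\sigma$. By Lemma 9, on one of the two sets a change of $\sigma$ is equivalent to a fixed integer shift of $(\theta_g)$. Such a shift changes probabilities by a factor $e^{O(\delta)}$. Hence $P_{A\cup B}=e^{O(\delta)}P_A\otimes P_B$, pointwise and uniformly.

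Split a set $S\subset\mathcal X$ into components by joining points at distance at most $r_0$. Let $\Pi_S$ be the product of the laws $P_{S'}$ over its components $S'$. Iteration gives
$$\Pi_S=e^{O(\delta)}P_S.\tag{7}$$

*Step 2.* Fix $q\in(0,1)$ and an extra symbol $*$. To the configuration that equals $z\in\mathbb Q^S$ on $S$ and $*$ elsewhere, assign the mass
$$\sum_{S\subset U\subset\mathcal X}(-1)^{|U\setminus S|}q^{|U|}\,\Pi_U(\xi_S=z).\tag{8}$$
By (7) this equals
$$P_S(z)\big[q^{|S|}(1-q)^{|\mathcal X\setminus S|}+O(\delta)\big],$$
which is nonnegative for small $\delta$. By Möbius inversion, the resulting measure $P'$ satisfies
$$P'(\xi_S=z)=q^{|S|}\Pi_S(z)\qquad(S\subset\mathcal X,\ z\in\mathbb Q^S).$$

The case $S=\emptyset$ shows that $P'$ is a probability measure. The right side factorizes over sets at distance greater than $r_0$. The events $\{\xi_S=z\}$ with $S\subset A$, together with the empty event, form a $\pi$-system generating the $\sigma$-algebra of $\xi_A$. So $P'$ is exactly $r_0$-dependent.

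*Step 3.* Choose $q$ close to $1$ and then $\delta$ small. By (7) and the case $S=\mathcal X$ of (8), $P'$ is as close as we wish to the law of $\tilde\xi$ in total variation. Now replace $*$, and all values outside a large finite set, by $0$. This sitewise operation preserves $r_0$-dependence. The resulting field can be coupled to equal $\tilde\xi$ with probability at least $1-\rho$. ∎

### 5.3 The upper bound

*Proof of Proposition 4.* For $0\le j\le j_*=\lfloor\log_2n\rfloor$, cut each axis at the points $\lfloor in2^{-j}\rfloor$. This gives nested partitions of $\Lambda_n$ into $2^{jd}$ nonempty boxes. Fix $E$, let $Z_j$ be the sum of the eigenvalue counts of these boxes, and put $Z_{j_*+1}=0$.

By (A2), $|Z_0-Z_j|\le d2^jn^{d-1}$. Moreover, $Z_j-Z_{j+1}$ is a sum of $2^{jd}$ terms, each determined by the potential in one box and bounded by $C(n2^{-j})^{d-1}$. Sorting the boxes by their indices modulo $r+1$ gives $(r+1)^d$ families of independent terms.

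Say that $Z$ has *scale* $a$ if $\mathbb Ee^{u(Z-\mathbb EZ)}\le e^{u^2a^2/2}$ for all real $u$. Scales are subadditive by Hölder's inequality. By Hoeffding's lemma, the average of $s$ copies of $n^{-d}(Z_j-Z_{j+1})$ has scale
$$\frac{C_r\,2^{-j(d/2-1)}}{n\sqrt s}.$$
Since $d\ge3$, these bounds decay geometrically, so the average of $n^{-d}Z_j$ has a scale of the same form. It follows that
$$\mathbb P\big(|\widehat N(E)-\mathbb E\widehat N(E)|>C_r2^j/n\big)\le2\exp(-s2^{jd}).$$

We may assume $\kappa\le1$. Taking the largest $j$ with $C_r2^j/n\le\kappa/2$ proves the single-energy statement, even with threshold $\kappa/2$. The same bound holds for left limits.

By monotonicity, $\|\widehat N-\mathbb E\widehat N\|_\infty$ exceeds by at most $1/n$ the largest deviation of the values and left limits at the $i/n$-quantiles of $\mathbb E\widehat N$, $0<i<n$. A union bound finishes the proof. ∎

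## 6 Proofs of the main results

*Proof of Theorem 2.* Take the laws of Lemma 8. Let $\gamma_0$ be the component of $0$ in $\mathcal W$, and put
$$N^\pm_\infty(E)=\mathbb E^\pm\Big[\mathbf 1_{0\in\mathcal W}\frac{N(\gamma_0,0)(E)}{|\gamma_0|}\Big].$$
All components are finite, so this is the limit of $L^{-d}\,\mathbb E^\pm N(\mathcal W\cap\Lambda_L,0)(E)$. Let $E_0=2d-1$ and $\delta=4d^2/(K-E_0)$. By (A3) and (A4),
$$N^\pm_\infty(E_0)\le N_{\mathbb P^\pm}(E_0)\le N^\pm_\infty(E_0+\delta).$$

Write energies as $2d-2\cos\pi u$, so that $E_0$ corresponds to $u=1/3$. A path with $m$ sites has simple eigenvalues at $u=i/(m+1)$, $1\le i\le m$. A cycle with $m$ sites has eigenvalues of multiplicity at most two at points of $\frac2m\mathbb Z$.

For $\delta\le1/3$, an eigenvalue in $(E_0,E_0+\delta]$ has $0<u-1/3\le\delta$. Here $u-1/3$ is a multiple of $1/(3(m+1))$ for a path and of $1/(3m)$ for a cycle. So a component has at most $6m\delta$ such eigenvalues, and
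$$0\le N_{\mathbb P^\pm}(E_0)-N^\pm_\infty(E_0)\le6\delta.\tag{9}$$

Given $\Xi$, all components other than long paths have the same law in both models. A long path $\gamma$ has $\lfloor(|\gamma|+1)/3\rfloor$ eigenvalues up to $E_0$. By (6), this is $(|\gamma|+1)/3$ in model $+$ and $(|\gamma|+1)/3-2/3$ in model $-$. Each single switch state is uniform, so the conditional mean of $|\gamma|$ is the same in both models. Mass transport and Lemma 8 give
$$N^+_\infty(E_0)-N^-_\infty(E_0)=\tfrac23\,\mathbb P(\text{a long path starts at }0)\ge c/n .$$
For $K\ge Cn$, the error in (9) is at most half of this bound. ∎

*Proof of Theorem 3.* Let $1\le B\le cn^d$ be an integer. Choose $t$ maximal such that $B$ cubes of the size required by Lemma 7 fit into $\Lambda_n$ without being adjacent. Then $t\ge1$ and $b^t\asymp nB^{-1/d}$. With $k=b^{t(d-1)}$ we get
$$kB\,n^{-d}\ge c_1B^{1/d}/n,\tag{10}$$
where $c_1>0$ depends only on $d$.

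Place a network with a set $\mathcal E_i$ in the $i$-th cube. Equip the networks with independent pairs $(\xi^i,\sigma_i)$ from Lemma 10, with total failure probability at most $2^{-B-1}$. Use the potentials of Lemma 7 on the networks, with a common $\eta$, and the value $K$ elsewhere. This law belongs to $\mathcal D_{r_0}$.

There are only finitely many configurations. So we can choose $\eta$ small and then $K$ large such that, by Lemma 7 and (A4), outside the failure event
$$N(\Lambda_n,\omega)(2d+\eta\lambda)=M_\lambda+k\,\#\{i:\sigma_i=-1,\ \lambda\notin\mathcal E_i\}\tag{11}$$
for all $\lambda\le b^t$, with deterministic $M_\lambda$.

(a) Take $B=\lceil(2\kappa n/c_1)^d\rceil$, all $\mathcal E_i=\emptyset$, and $\lambda=1$. By (10), the two constant sign vectors give values of $\bar N_n$ at least $2\kappa$ apart. Each value has probability at least $2^{-B-1}$, and one of them is at least $\kappa$ from the mean.

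(b) Take $B=\lfloor\frac12\log_2n\rfloor$, so that $2^B\le b^t$ for large $n$. List the subsets of $\{1,\dots,B\}$ as $I_1,\dots,I_{2^B}$, and put $\mathcal E_i=\{\lambda\le2^B:i\notin I_\lambda\}$. If two sign vectors differ in $h$ places, the right sides of (11) differ by at least $kh/2$ for some $\lambda$.

Hence the sign vectors for which (11) is within $kB/16$ of $n^dF$ at all these energies form a set of Hamming diameter at most $B/4$. By Hoeffding's inequality, this set has probability at most $e^{-B/8}$. Therefore
$$\mathbb P\Big(\|\bar N_n-F\|_\infty\le\frac{c_1B^{1/d}}{16n}\Big)\le e^{-B/8}+2^{-B-1}\le n^{-c}.\qquad∎$$

*Proof of Theorem 1.* An estimator has the same law under the two measures of Theorem 2. Since $\alpha<1/2$, it lies within $\beta$ of both IDS with positive probability. Thus $2\beta\ge c/n$. The upper bound on $\beta_r$ follows from Proposition 4 and (A3).

For the independent case, let $N_\mu$ be the IDS for the single-site law $\mu$, and $F_\mu$ the distribution function of $\mu$. We claim that
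$$\|N_\mu-N_\nu\|_\infty\le\|F_\mu-F_\nu\|_\infty=:\delta.\tag{12}$$
With independent uniform variables $U_x$, set $\omega_x=F_\mu^{-1}(U_x)$ and $\omega'_x=F_\nu^{-1}(U_x+\delta\bmod1)$. Then $\omega_x\le\omega'_x$ whenever $U_x<1-\delta$. By (A1) and (A3), $N_\mu\ge N_\nu-\delta$, and (12) follows by symmetry.

Now use the estimator $N_{\hat\mu}$, where $\hat\mu$ is the empirical law of the $sn^d$ observed values. Massart's form [Ma] of the Dvoretzky–Kiefer–Wolfowitz inequality states that
$$\mathbb P(\|F_{\hat\mu}-F_\mu\|_\infty>\beta)\le2\exp(-2sn^d\beta^2).$$
Together with (12), this gives the bound on $\beta_0$. ∎

## 7 Remarks on other settings

Repeating the potential of Theorem 3(b) independently on all tiles $\Lambda_n+nz$ gives an $r_0$-dependent law invariant under $n\mathbb Z^d$. Such laws have an IDS, obtained by averaging the trace formula over a period cell, and the proof of (A3) applies to them. For this class and $r\ge r_0$, the worst-case mean distance between $\bar N_n$ and the IDS therefore has exact order $(\log n)^{1/d}/n$.

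We make no claim for $d\le2$. Lemma 5 needs a third coordinate to avoid crossings, and Lemma 6 needs it in (2) to make the flow stationary. In the plane an integer flow has a height function, and height functions are a known source of obstructions to finite dependence [HSW, CT].
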